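# Quasi-polynomial bounds for the inverse unit-weight k-centrum problem on trees with edge-dependent costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the inverse $k$-centrum problem, the edge lengths of a tree with $n$ vertices are modified, within given bounds and as cheaply as possible, so that a prescribed vertex minimizes the sum of the $k$ largest distances to the vertices. Gassner gave a polynomial algorithm for unit vertex weights when a unit of change costs the same on every edge. We keep unit vertex weights, require lengths to stay positive, and let the cost per unit depend on the edge. For $k\ge2$ we solve this problem exactly in time $n^{O(\log^3k)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, the first factor cannot be replaced by $n^{o(\log n)}$. Under that hypothesis, the problem is therefore neither polynomially solvable nor NP-hard.

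**Keywords:** Location problem, inverse optimization, $k$-centrum, quasi-polynomial time, Exponential Time Hypothesis

## 1 Introduction

An inverse location problem starts from a facility that has already been placed and asks for the cheapest change of the network that makes its position optimal. We consider the $k$-centrum objective, the sum of the $k$ largest distances from the facility to the vertices. It is a convex ordered median function, with the center ($k=1$) and the median ($k=n$) as its extreme cases.

Gassner [6] studied inverse convex ordered median problems on trees with variable edge lengths. She proved NP-hardness for unit vertex weights and general multipliers, and also for the $k$-centrum with general vertex weights. For the unit-weight $k$-centrum she obtained an $O(n^3k^2)$ algorithm. Her cost function is the unweighted $\ell_1$-norm, and the algorithm depends on this: a modification can be moved towards the facility at no extra cost, which leaves only $O(n^2)$ candidates for the critical distance. We ask whether her tractable case survives when different edges have different costs.

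For $k=1$ it does, by a result of Alizadeh and Burkard [1]. Other later work treats the Chebyshev norm and Hamming distance [14], variable vertex weights [13], and relaxed modification bounds [15]. One of our subproblems, pulling many vertices into a given radius, is a case of the upgrading maximal covering problem. Baldomero-Naranjo, Kalcsics and Rodríguez-Chía [4] solve its single-facility version on trees in pseudo-polynomial time. We know of no earlier quasi-polynomial algorithm or superpolynomial lower bound for the following problem.

An instance $I$ consists of a tree $T=(V,E)$ with $n$ vertices, a vertex $x$ and an integer $1\le k\le n$. Every edge $e$ has a length $\ell_e>0$, bounds $u_e^+\ge0$ and $0\le u_e^-<\ell_e$, and cost coefficients $c_e^+,c_e^->0$. All data are rational, and $|I|$ is their binary encoding length. Giving $e$ the length $z$ costs

$$
g_e(z)=\begin{cases}
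c_e^+(z-\ell_e)&\text{if }\ell_e\le z\le\ell_e+u_e^+,\\
c_e^-(\ell_e-z)&\text{if }\ell_e-u_e^-\le z\le\ell_e,\\
\infty&\text{otherwise.}
\end{cases}
$$

A length vector $\tilde\ell$ is *admissible* if its cost $\sum_e g_e(\tilde\ell_e)$ is finite. The problem **CostKC** is to find a cheapest admissible vector for which $x$ is a $k$-centrum, or to report that none exists. As in [6], $x$ competes with all points of the tree, including interior points of edges.

**Main theorem.**

1. *For $k\ge2$, CostKC can be solved in time $n^{O(\log^3k)}|I|^{O(1)}$.*
2. *Unless the Exponential Time Hypothesis fails, CostKC cannot be solved in time $n^{o(\log n)}|I|^{O(1)}$. This holds even if edges can only be lengthened and all cost coefficients are integers between $1$ and $\log k$.*

The Exponential Time Hypothesis (ETH) states that, for some $\varepsilon>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\varepsilon\nu})$. It excludes quasi-polynomial algorithms for NP-hard problems. Thus, under ETH, CostKC is neither polynomially solvable nor NP-hard.

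**Organization of this paper.** Section 2 reduces the problem to a condition on one subtree. Section 3 proves the lower bound. Section 4 gives the algorithm, a parametric dynamic program. Most of the work goes into bounding the number of partial solutions that it keeps.

**Notation.** Following [6], $\mathcal T(x)$ is the set of components of $T-x$, and $d_{\tilde\ell}$ is the distance under $\tilde\ell$. Logarithms have base 2.

## 2 The k-centrum problem on trees

Call $T'\in\mathcal T(x)$ *heavy* for $\tilde\ell$ if every set of $k$ vertices farthest from $x$ has more than $k/2$ members in $T'$. At most one subtree is heavy. We use the following known criterion, which is valid for positive edge lengths.

**Theorem 2.1** ([10]; see [6, Theorem 2.1]). *The vertex $x$ is a $k$-centrum if and only if no subtree in $\mathcal T(x)$ is heavy.*

The next two lemmas carry the relaxation of [6, Theorem 4.1] over to arbitrary cost coefficients.

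**Lemma 2.2.** *A subtree $T'$ is not heavy for $\tilde\ell$ if and only if there is an $L\in\mathbb R$ with*

$$
|\{v\in T':d_{\tilde\ell}(x,v)>L\}|\le\lfloor k/2\rfloor,\qquad
|\{v\notin T':d_{\tilde\ell}(x,v)\ge L\}|\ge\lceil k/2\rceil. \tag{1}
$$

*Proof.* If $T'$ is not heavy, take the $k$-th largest distance as $L$. Conversely, assume (1) and choose $k$ farthest vertices, breaking ties in favour of vertices outside $T'$. If more than $\lfloor k/2\rfloor$ of them lie in $T'$, one of these has distance at most $L$. Then at least $\lceil k/2\rceil$ vertices outside $T'$ have also been chosen, which is too many. ∎

**Lemma 2.3.** *Let $T'$ be heavy for $\ell$. The optimal solutions of CostKC are exactly the cheapest admissible vectors for which $T'$ is not heavy.*

*Proof.* The positive vectors for which a given subtree is heavy form an open set, and these sets are pairwise disjoint. Let $\tilde\ell$ be a cheapest admissible vector for which $T'$ is not heavy. By compactness, it exists unless both problems are infeasible.

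Let $\ell'$ be the first point on the segment from $\ell$ to $\tilde\ell$ at which $T'$ is not heavy. It is a limit of vectors for which $T'$ is heavy, so no other subtree is heavy for $\ell'$. Hence $x$ is a $k$-centrum for $\ell'$. The cost increases strictly along the segment, so $\ell'=\tilde\ell$. Thus every optimum of the relaxation is feasible for CostKC, which proves the claim. ∎

## 3 A lower bound

**Theorem 3.1.** *Under ETH, CostKC has no algorithm with running time $n^{o(\log n)}|I|^{O(1)}$, even if $u^-=0$ and all cost coefficients are integers between $1$ and $\log k$.*

*Proof.* Consider a Subset Sum instance with $\nu$ positive integers of total $B$ and a target $1\le t\le B$. Under ETH, this problem cannot be solved in time $2^{o(\nu)}$ times a polynomial in its encoding length. This follows from the sparsification lemma [9] and the textbook reduction from 3-SAT, which uses two numbers per variable and two per clause.

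Split the numbers into $m=\lceil\sqrt\nu\rceil$ groups of at most $m$ numbers. Let $0=a_{j,1}<\dots<a_{j,r_j}$ be the subset sums of group $j$, so $r_j\le2^m$. We must decide whether $\sum_j a_{j,i_j}=t$ for some $i_1,\dots,i_m$. Put $a_{j,0}=0$ and

$$
\pi_j=(m+1)2^{j-1}+1,\qquad M=(m2^m+1)B,\qquad D_{j,i}=M\pi_j+\tfrac12a_{j,i},
$$

$$
k=2^{m+1},\qquad L=m2^m+B+2+\max_{j,i}D_{j,i}.
$$

The tree has four parts. Unspecified bounds are $0$ and unspecified cost coefficients are $1$.

- The *spine* is a path $x,v_{1,1},\dots,v_{1,r_1},v_{2,1},\dots,v_{m,r_m}$ with edges of length 1. The edge entering $v_{j,i}$ belongs to *section* $j$. It has $u^+=a_{j,i}-a_{j,i-1}$ and $c^+=m-j+1$.
- Each $v_{j,i}$ is joined to a new vertex by a *leg* of length 1 with $u^+=D_{j,i}$. The new vertex carries $2^{j-1}$ leaves, each at distance $L-D_{j,i}$ from $x$.
- A leaf $v^\circ$ at distance $L-t$ from $x$ is attached to $v_{m,r_m}$. Its edge has $u^+=t$.
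- A further subtree $T'\in\mathcal T(x)$ consists of a vertex at distance 1 from $x$ that carries $2^m+1$ leaves at distance $L$ from $x$.

All lengths are positive, and only leaves can ever reach distance $L$. By Lemma 2.2, $T'$ is not heavy exactly when at least $2^m$ leaves outside $T'$ have distance at least $L$. Initially there are none. By Lemma 2.3, it suffices to show that this condition can be met at cost at most

$$
\beta=M\sum_{j=1}^m\pi_j+\frac t2
$$

if and only if the Subset Sum instance is solvable. Write $\delta_j$ for the total increase in section $j$, and put $\sigma_j=\delta_1+\dots+\delta_j$. The spine then costs $\sum_{j=1}^m\sigma_j$.

Suppose that $\sum_j a_{j,i_j}=t$. In each section $j$, lengthen the edges up to $v_{j,i_j}$ fully, and lengthen the leg at $v_{j,i_j}$ by $D_{j,i_j}-\sigma_j$. The leaves of these legs and $v^\circ$ reach distance $L$. These are $2^m$ leaves, and the cost is $\beta$.

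Conversely, consider a solution of cost at most $\beta$. Call a leg *active* if its leaves have distance at least $L$. The spine grows by at most $B$, so an active leg in section $j$ costs at least $M\pi_j-B$. There are at most $m2^m$ legs. If the values $\pi_j$ of the active legs summed to at least $1+\sum_j\pi_j$, the cost would be at least $M\sum_j\pi_j+B>\beta$. Hence, if there are $f$ active legs carrying $F$ leaves,

$$
(m+1)F+f\le\sum_j\pi_j=(m+1)(2^m-1)+m.
$$

Since $F\ge2^m-1$, we get $F=2^m-1$ and $f\le m$. The only way to write $2^m-1$ as a sum of at most $m$ powers of two is its binary expansion. So each section $j$ has exactly one active leg, say at $v_{j,i_j}$, and $v^\circ$ must reach distance $L$ as well.

Put $a_j=a_{j,i_j}$. The active leg of section $j$ grows by at least $D_{j,i_j}-\sigma_{j-1}-\min\{\delta_j,a_j\}$. The total cost is therefore at least

$$
\sum_j\Bigl(M\pi_j+\frac{a_j}2+\delta_j-\min\{\delta_j,a_j\}\Bigr)+\max\{0,t-\sigma_m\}
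=\beta+\frac12\sum_j|\delta_j-a_j|+\frac12|\sigma_m-t|.
$$

It follows that $\sum_j a_j=\sigma_m=t$.

Finally, $n=2^{\Theta(\sqrt\nu)}$, and every number in the construction has polynomial bit length. An algorithm as in the statement would solve Subset Sum in time $2^{o(\nu)}$ times a polynomial. ∎

## 4 A quasi-polynomial algorithm

The substitution $y_v=d_{\tilde\ell}(x,v)-L$ turns (1) into two conditions on the signs of the $y_v$. We study such conditions in the following setting.

A *sign tree* $H$ is a rooted tree with $N\ge2$ vertices, each having at most two children. Its childless vertices are *terminals*, and $W$ is the set of terminals. Every edge $e$ has a convex function $g_e:\mathbb R\to[0,\infty]$ that is finite exactly on a nonempty closed interval and has at most two linear pieces there.

For $S\subseteq W$, let $K_S(a)$ be the minimum of

$$
\sum_{e=(v,v')}g_e(y_{v'}-y_v)\qquad(v'\text{ a child of }v)
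$$

subject to $y_{\rm root}=a$ and

$$
y_w\ge0\quad(w\in S),\qquad y_w\le0\quad(w\in W\setminus S). \tag{2}
$$

Number the terminals and put $\operatorname{code}(S)=\sum_{w\in S}2^{\operatorname{number}(w)}$. Call $S$ *extremal* if, for some $a$ with $K_S(a)<\infty$, it lexicographically minimizes $(K_{S'}(a),\operatorname{code}(S'))$ over all $S'\subseteq W$ with $|S'|=|S|$.

**Theorem 4.1.** *For $k\ge2$, a sign tree has $N^{O(\log^3k)}$ extremal sets of size at most $k$.*

Parametric dynamic programs for related quadratic problems with indicator variables on trees are known; see [5] and the references there. In those problems, switching off an indicator fixes a variable and so splits the tree. Neither alternative in (2) does this.

The idea of the proof is as follows. Suppose that the cardinality constraint had a Lagrange multiplier $\lambda$. Then a local change of $|S|$ by $\kappa$ would cost at least $\lambda\kappa$, and an exchange argument would leave few possibilities for $S$. Such a multiplier need not exist. We construct a substitute with $O(\log^2k)$ real parameters, which is valid away from $O(\log k)$ vertices and still permits the exchange argument. We then count the outcomes as the parameters vary.

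The substitute adapts ideas from learning theory: leave-one-out prediction [8], and its conversion into a short majority vote [11], used for partially defined concepts in [2]. The level-by-level count follows the approach to parametric complexity of Gusfield [7] and Mulmuley [12]. The clusters below are those used for top trees [3].

### 4.1 Clusters

We may assume $k\le N$. For the proof of Theorem 4.1 only, we remove ties and infinite values.

Fix a witness $a_S$ for each extremal set $S$. Add a fee $\varepsilon\operatorname{code}(S')$ to the cost of every set $S'$. For small $\varepsilon>0$, each extremal $S$ is strictly cheaper at $a_S$ than all other sets of its size. Next, extend every $g_e$ linearly beyond its interval, with slope $-M$ on the left and $M$ on the right. As $M\to\infty$, the values of these penalized linear programs tend to the constrained values, including the infinite ones. The finitely many strict inequalities therefore persist for large $M$.

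Thus, in Sections 4.1–4.3, every $g_e$ is finite, nonnegative and convex with at most four pieces. Costs include the fees, and each extremal $S$ is the unique cheapest set of its size at $a_S$.

A vertex of a subtree $C$ is a *boundary vertex* if it is the root of $H$ or is incident with an edge outside $C$. A *cluster* is a subtree with at least one edge and at most two boundary vertices. Its boundary $\partial C$ is nonempty and contains no terminal. A cluster is determined by its boundary vertices and its edges at these vertices, so there are $O(N^2)$ clusters.

**Lemma 4.2.**

(a) *If a tree has nonnegative vertex weights of total at most $\omega$, and $\eta>0$, then one can delete at most $\omega/\eta$ vertices so that every remaining component has weight at most $\eta$.*

(b) *Let $Q$ be a set of vertices of a cluster $C$. The edges of $C$ can be partitioned into at most $6(|Q|+2)$ clusters, none of which has two edges at a vertex of $Q$.*

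*Proof.* For (a), repeatedly select a lowest vertex whose remaining subtree has weight more than $\eta$, and discard that subtree. Delete the selected vertices.

For (b), let $Q'$ consist of $Q\cup\partial C$ and the vertices of degree three in the smallest subtree containing this set. Then $|Q'|\le2(|Q|+2)$. Cutting $C$ at all vertices of $Q'$ gives at most $3|Q'|$ parts, whose boundary vertices lie in $Q'$. If a part contained three vertices of $Q'$, the branching vertex between them would be in $Q'$ and would have been cut. So every part is a cluster. ∎

For $P\subseteq W\cap C$ and $z\in\mathbb R^{\partial C}$, let $K_{C,P}(z)$ be the minimum cost on $C$ with selected terminals $P$ and boundary values $z$. This is a finite convex function of $z$.

**Lemma 4.3.** *The function $K_{C,P}$ is the maximum of $O(N^3)$ affine functions.*

*Proof.* With one boundary vertex, $K_{C,P}$ is built from the leaves by sums and infimal convolutions of convex piecewise linear functions of one variable. The number of pieces is subadditive under both operations, so there are $O(N)$ pieces. This remains true if a linear term is added at one vertex, provided the minimum stays finite.

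Now let the boundary values be $z_1,z_2$. Suppose that $z_2-z_1$ is not a signed sum of breakpoints, one from each edge of the path between the boundary vertices. In an optimal solution, some edge $e$ of this path then lies in the interior of a linear piece of $g_e$. Replace $g_e$ by the affine extension of that piece. The solution remains locally optimal, hence globally optimal.

The modified value function is thus a minorant of $K_{C,P}$ that agrees with it at $z$. It has the form $K_1(z_1)+K_2(z_2)$, where each summand is finite and has $O(N)$ pieces. There are $O(N)$ choices of an edge and a piece. We obtain $O(N^3)$ affine minorants whose maximum equals $K_{C,P}$ on a dense set, and by continuity everywhere. ∎

### 4.2 A substitute for the Lagrange multiplier

A *sample* is a finite list $R$ of pairs $(\kappa_i,h_i)\in\{-k,\dots,k\}\times\mathbb R$. For $t\in\mathbb Z$, define

$$
V_R(t)=\min\Bigl\{\sum_{i\in X}h_i:\ \sum_{i\in X}\kappa_i=t\Bigr\},
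$$

where $X$ ranges over sets of indices and $\min\emptyset=\infty$. If $V_R(t)$ is finite, let $\omega_R(t)=2^{-|X|}$ for a smallest minimizer $X$. Otherwise let $\omega_R(t)=0$. Put

$$
A_R(\kappa,h)=\sum_{t:\ V_R(t)<V_R(t-\kappa)+h}\omega_R(t).
$$

We say that $R$ *accepts* $(\kappa,h)$ if $A_R(\kappa,h)>A_R(-\kappa,-h)$.

The function $A_R$ is nondecreasing in $h$, so increasing $h$ preserves acceptance. Moreover,

$$
\text{if }(\kappa,h)\text{ and }(-\kappa,h')\text{ are both accepted, then }h+h'>0. \tag{3}
$$

Otherwise we would have

$$
A_R(\kappa,h)>A_R(-\kappa,-h)\ge A_R(-\kappa,h')>A_R(\kappa,-h')\ge A_R(\kappa,h).
$$

**Lemma 4.4.** *Let $R$ be a sample of $r$ pairs in which different index sets have different $h$-sums, and every nonempty index set with $\kappa$-sum zero has positive $h$-sum. Then at most $3\log(rk+1)$ of the pairs are not accepted by the sample formed by the other $r-1$ pairs.*

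*Proof.* At most $rk+1$ totals $t$ are attainable. Each has a unique minimizer $X_t$, and $X_0=\emptyset$. Hence $Z=\sum_t2^{-|X_t|}\ge1$. Choose $t$ with probability $2^{-|X_t|}/Z$. This distribution has entropy $\mathbb E|X_t|+\log Z$, so

$$
\mathbb E|X_t|\le\log(rk+1). \tag{4}
$$

Let $R'$ be $R$ without its $i$-th pair. We have $i\notin X_t$ exactly when $V_{R'}(t)<V_{R'}(t-\kappa_i)+h_i$. These totals contribute $A=A_{R'}(\kappa_i,h_i)$ to $Z$. With $t'=t-\kappa_i$, we have $i\in X_t$ exactly when $V_{R'}(t')<V_{R'}(t'+\kappa_i)-h_i$. These totals contribute $A'/2$, where $A'=A_{R'}(-\kappa_i,-h_i)$.

If $R'$ does not accept the $i$-th pair, then $A\le A'$, and therefore

$$
\Pr[i\in X_t]=\frac{A'/2}{A+A'/2}\ge\frac13.
$$

Summing over these indices and using (4) proves the lemma. ∎

Fix positive integers $s,\tau=O(\log k)$ with

$$
s+1\ge24\log((s+1)k+1),\qquad (2k+1)e^{-\tau/18}<1.
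$$

A *test* is a list of $\tau$ samples with at most $s$ pairs each. It accepts a pair if more than half of its samples do. Two majorities intersect, so every test satisfies (3).

Let $S$ be extremal, and let $y$ attain $K_S(a_S)$. A *move* consists of a cluster $C$ and a set $P\subseteq W\cap C$ with $P\ne S\cap C$ and $\bigl||P|-|S\cap C|\bigr|\le k$. Its pair is

$$
\kappa=|P|-|S\cap C|,\qquad
h=K_{C,P}(y|_{\partial C})-K_{C,S\cap C}(y|_{\partial C}).
$$

The restriction of $y$ to $C$ attains the last term. Moves on vertex-disjoint clusters can be carried out simultaneously, and they preserve the root value. Since $S$ is the unique cheapest set of its size,

$$
\sum\kappa=0\ \Longrightarrow\ \sum h>0 \tag{5}
$$

for every nonempty family of moves on vertex-disjoint clusters.

**Lemma 4.5.** *For every extremal $S$, there are a test and a set $Q^*$ of at most $96s$ vertices such that the test accepts the pair of every move whose cluster avoids $Q^*$.*

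*Proof.* There are finitely many moves. Decrease their values $h$ slightly, so that (5) persists and different sets of moves have different $h$-sums. By monotonicity, it suffices to accept the decreased pairs.

A *strategy* $(Q,R)$ consists of a set $Q$ of at most $8s$ vertices and a sample $R$ of at most $s$ pairs of moves. It *handles* a move if the move's cluster meets $Q$ or $R$ accepts its pair. We first show that, for every probability distribution $\mu$ on the moves, some strategy handles mass at least $3/4$.

Place the mass of each move on one vertex of its cluster. Lemma 4.2(a) gives a set $Q$ of at most $8s$ vertices such that every component of $H-Q$ has mass at most $1/(8s)$. Draw moves $m_0,\dots,m_s$ independently from $\mu$. Call a member of a list of moves *isolated* if its cluster lies in a component of $H-Q$ that contains the cluster of no other member. Let $R$ be the sample given by the isolated members of the shorter list $m_1,\dots,m_s$.

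There are two ways in which $(Q,R)$ can fail to handle $m_0$.

- The cluster of $m_0$ avoids $Q$, but $m_0$ is not isolated in the full list. This has probability at most $s/(8s)=1/8$.
- The move $m_0$ is isolated in the full list, but $R$ does not accept it. In this case $R$ consists precisely of the other isolated members of the full list. By (5), Lemma 4.4 applies to the isolated members. By symmetry among the $s+1$ draws, this case has probability at most $3\log((s+1)k+1)/(s+1)\le1/8$.

Some outcome of $R$ therefore gives the required strategy.

By the minimax theorem, there is a random strategy $(Q,R)$ that handles each fixed move with probability at least $3/4$. Give every vertex $v$ the weight $\Pr[v\in Q]$. The total weight is at most $8s$. Lemma 4.2(a) gives a set $Q^*$ of at most $96s$ vertices such that every component of $H-Q^*$ has weight at most $1/12$. A cluster avoiding $Q^*$ meets $Q$ with probability at most $1/12$. Each move on such a cluster is therefore accepted by $R$ with probability at least $2/3$.

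For each value of $\kappa$ that occurs, choose a move with smallest $h$ among those avoiding $Q^*$. Form a test from $\tau$ independent copies of $R$. By Hoeffding's inequality, it fails to accept some chosen move with probability at most $(2k+1)e^{-\tau/18}<1$. A test that accepts all chosen moves accepts all moves avoiding $Q^*$, by monotonicity. ∎

### 4.3 Counting the extremal sets

Fix an arbitrary test and put $J=\lceil\log k\rceil$. For every cluster $C$ and $j=0,\dots,J$, we define a list $\mathcal L_j(C)$ of subsets of $W\cap C$. The list $\mathcal L_0(C)$ consists of the sets of size at most one. For $j\ge1$ we proceed as follows.

- A *candidate* for $C$ is a set of size at most $k$ that is a union of at most 18 sets, each taken from a list $\mathcal L_{j-1}(C')$ with $C'\subseteq C$.
- A *rival* of a candidate $P$ is a set $(P\setminus U)\cup(P'\cap U)$ different from $P$. Here $P'$ is a candidate for $C$, and $U$ is a component of $C$ after deleting one or two edges.
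- A candidate $P$ belongs to $\mathcal L_j(C)$ if there is a $z\in\mathbb R^{\partial C}$ such that, for every rival $\hat P$ of $P$, the test accepts

$$
\bigl(|\hat P|-|P|,\ K_{C,\hat P}(z)-K_{C,P}(z)\bigr). \tag{6}
$$

We show that these lists are short, that few different systems of lists arise, and that every extremal set can be assembled from them.

**Lemma 4.6.** *For every test, $|\mathcal L_j(C)|\le N^2$.*

*Proof.* The case $j=0$ is clear. For $j\ge1$, take $P,P'\in\mathcal L_j(C)$ with witnesses $z,z'$ and corresponding optimal vectors $y,y'$ on $C$. Put $\delta=y-y'$, and call an edge $(v,v')$ *crossing* if $\delta_v\delta_{v'}\le0$.

We claim that $P$ and $P'$ agree on every component $U$ that arises by deleting one or two crossing edges and contains no boundary vertex. To see this, exchange the two solutions on $U$. On a deleted edge $(v,v')$, write $b=y'_{v'}-y'_v$. The exchange replaces the two differences

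$$
b,\quad b+\delta_{v'}-\delta_v\qquad\text{by}\qquad b-\delta_v,\quad b+\delta_{v'}.
$$

The new differences have the same sum as the old ones and lie between them. By convexity, their total cost is no larger. All other edge costs and the fees are merely redistributed. If $P$ and $P'$ differed on $U$, the exchange would give a rival of each, with accepted pairs $(\kappa,h)$ and $(-\kappa,h')$ satisfying $h+h'\le0$. This contradicts (3) and proves the claim.

Let $\Pi$ be the path between the boundary vertices, or the single boundary vertex if there is only one. For a terminal $w$ of $C$, let $\bar w$ be its nearest vertex on $\Pi$. Order the terminals by the position of $\bar w$, breaking ties in a fixed way. Suppose that there are terminals $w_1<w_2<w_3$ with

$$
w_1,w_3\in P\setminus P',\qquad w_2\in P'\setminus P.
$$

By (2), $\delta_{w_1},\delta_{w_3}\ge0$ and $\delta_{w_2}\le0$. By the claim, no edge between $w_i$ and $\bar w_i$ is crossing. Hence $\delta_{\bar w_1},\delta_{\bar w_3}>0$ and $\delta_{\bar w_2}<0$. So $\Pi$ has a crossing edge on each side of $\bar w_2$. Deleting these two edges leaves a component that contains $w_2$ and no boundary vertex, contrary to the claim.

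Consequently, no three terminals have all eight of their subsets occurring as traces of $\mathcal L_j(C)$. By Sauer's lemma [16], a family with this property on at most $N-1$ elements has at most $1+(N-1)+\binom{N-1}2\le N^2$ members. ∎

In particular, each level has $N^{O(1)}$ candidates and rivals, with an absolute constant in the exponent.

**Lemma 4.7.** *As the test varies, only $N^{O(\log^3k)}$ different systems $(\mathcal L_J(C))_C$ arise.*

*Proof.* Fix the lengths of the samples and their integer entries. There are at most $(2k+2)^{s\tau}$ choices. The remaining entries form a vector $\theta\in\mathbb R^D$ with $D\le s\tau$.

By the definition of $A_R$, acceptance of $(\kappa,h)$ for a given $\kappa$ depends only on the signs of the expressions

$$
\xi\cdot\theta\qquad\text{and}\qquad h+\xi\cdot\theta,
$$

where $\xi$ has entries in $\{-1,0,1\}$ and is supported on one sample. There are at most $\tau3^s=k^{O(1)}\le N^{O(1)}$ such vectors $\xi$.

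Now fix all lists at level $j-1$. This fixes the candidates and rivals at level $j$. By Lemma 4.3, whether $z$ is a witness for a given candidate depends only on the signs of $N^{O(1)}$ affine functions of $(\theta,z)$. Some of these functions identify the maximal affine pieces in (6). The others are the expressions above, with a difference of two pieces substituted for $h$.

We next eliminate $z$. Given $r$ affine functions, let one coordinate vary. The set of sign vectors attained is determined by the signs of the functions that do not involve this coordinate and by the weak order of the zeros of the others. It is therefore determined by the signs of at most $r^2$ affine functions of the remaining coordinates. Since $z$ has at most two coordinates, all lists at level $j$ are determined by the signs of $N^{O(1)}$ affine functions of $\theta$ alone.

A collection of $r$ affine functions on $\mathbb R^D$ has at most $(2r+1)^D$ sign vectors. Each system at level $j-1$ thus has $N^{O(s\tau)}$ possible successors. The total number of systems is at most

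$$
(2k+2)^{s\tau}N^{O(s\tau J)}=N^{O(\log^3k)}.\qquad∎
$$

*Proof of Theorem 4.1.* Let $S$ be extremal with $|S|\le k$, and let $y$ attain $K_S(a_S)$. Take the test and the set $Q^*$ from Lemma 4.5. We prove by induction on $j$ that

$$
S\cap C\in\mathcal L_j(C)\quad\text{whenever }C\text{ avoids }Q^*\text{ and }|S\cap C|\le2^j. \tag{7}
$$

The case $j=0$ is immediate. For $j\ge1$ it suffices to show that $S\cap C$ is a candidate. Indeed, every rival then defines a move, so $y|_{\partial C}$ is a witness by Lemma 4.5.

If $|S\cap C|\le1$, then $S\cap C\in\mathcal L_{j-1}(C)$ by induction, so it is a candidate. Otherwise, $C$ has a nonterminal vertex $v$ such that each component of $C-v$ contains at most half of $S\cap C$. To find it, start at a nonterminal vertex and keep stepping into a component that contains more than half. This walk never turns back. It never enters a terminal, because the component entered contains at least two terminals. Lemma 4.2(b) with $Q=\{v\}$ splits $C$ into at most 18 clusters, each containing at most $2^{j-1}$ elements of $S$. By induction, $S\cap C$ is a candidate. This proves (7).

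Finally, apply Lemma 4.2(b) to $H$, with $Q$ consisting of $Q^*$ and all its neighbours. We obtain $O(\log k)$ clusters, each of which is a single edge or avoids $Q^*$. By (7), $S$ is a union of $O(\log k)$ sets, each of size at most one or taken from some list $\mathcal L_J(C)$. For a fixed system of lists, Lemma 4.6 leaves $N^{O(\log k)}$ such unions. Lemma 4.7 completes the proof. ∎

### 4.4 The algorithm

We return to the original edge functions, without fees or penalties. The tests and lists were needed only for the analysis, and the algorithm does not construct them.

**Lemma 4.8.** *For $k\ge2$, all extremal sets of size at most $k$ in a sign tree with rational data, together with their functions $K_S$, can be computed in time $N^{O(\log^3k)}$ times a polynomial in the input length.*

*Proof.* Process the vertices from the terminals to the root. At a terminal $w$, store $\emptyset$ and $\{w\}$. At any other vertex $v$, store the extremal sets of size at most $k$ of the sign tree formed by $v$ and its descendants.

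An extremal set at $v$ restricts to a stored set at each child. Otherwise, keeping the value at that child fixed, we could replace the restriction by a lexicographically better set of the same size. It therefore suffices to examine unions of one stored set per child.

For each such union $S$ of size at most $k$, compute $K_S$ by sums and infimal convolutions. This takes polynomial time. The function has $O(N)$ pieces, and its breakpoints and slopes are signed sums of input breakpoints and slopes, respectively.

For the unions of each size, sort all breakpoints, endpoints of domains, and intersection points of distinct pieces. The lexicographic minimizer is constant on every open interval determined by these points. Evaluating at each point and in each interval identifies exactly the extremal sets. By Theorem 4.1, every stored family has size $N^{O(\log^3k)}$, and the work at each vertex is polynomial in this bound and the input length. ∎

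**Theorem 4.9.** *For $k\ge2$, CostKC can be solved in time $n^{O(\log^3k)}|I|^{O(1)}$.*

*Proof.* If no subtree is heavy for $\ell$, return $\ell$. Otherwise let $T'$ be the heavy subtree. By Lemmas 2.2 and 2.3, we must minimize the cost subject to (1), with $L$ free.

Build two sign trees rooted at $x$, one from $T'$ together with $x$, and one from $T-T'$. Original edges keep their functions $g_e$, and $y_v$ stands for $d_{\tilde\ell}(x,v)-L$. Both roots have the value $a=-L$.

In the first tree, attach a terminal $v^*$ to every $v\in T'$ by an edge that costs $0$ if $y_{v^*}\ge y_v$ and $\infty$ otherwise. Then $v^*\notin S$ forces $y_v\le0$, whereas $v^*\in S$ places no restriction on $y_v$. Since $|T'|>k/2$, the first condition in (1) holds exactly when (2) can be met with $|S|=\lfloor k/2\rfloor$.

In the second tree, attach a terminal $v^*$ to every vertex, including $x$, by an edge that costs $0$ if $y_{v^*}\le y_v$ and $\infty$ otherwise. Now $v^*\in S$ forces $y_v\ge0$, whereas $v^*\notin S$ places no restriction on $y_v$. The second condition in (1) holds exactly when (2) can be met with $|S|=\lceil k/2\rceil$.

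Split vertices with more than two children, using edges that cost $0$ at difference zero and $\infty$ elsewhere. Both sign trees have $O(n)$ vertices. The optimal value of CostKC is

$$
\min\bigl\{K^{(1)}_{S_1}(a)+K^{(2)}_{S_2}(a):\ a\in\mathbb R,\ |S_1|=\lfloor k/2\rfloor,\ |S_2|=\lceil k/2\rceil\bigr\}.
$$

For each fixed $a$ with a finite value, both sets can be chosen extremal. Compute the extremal sets by Lemma 4.8, and minimize the convex piecewise linear sum for every pair. If no pair gives a finite value, the instance is infeasible. Otherwise, solve the linear program of a best pair and set $\tilde\ell_e=y_{v'}-y_v$ on every original edge $e=(v,v')$. ∎

For $k=1$, the same algorithm runs in polynomial time, by Lemma 4.8 with size bound 2.

## Conclusion

With unit vertex weights and positive lengths, edge-dependent costs leave the inverse $k$-centrum problem on trees solvable in quasi-polynomial time. Under ETH, they rule out polynomial time. Under that hypothesis, the problem lies strictly between the polynomial case and the NP-hard cases of [6].

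The exponents in our bounds do not match. It remains open whether $n^{O(\log k)}|I|^{O(1)}$ time is possible. Any improvement of Theorem 4.1 would improve the running time bound without changing the algorithm.
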